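# Lower bounds for the estimation of two ordered mean residual life functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two life distributions with finite variances have mean residual life functions (MRLFs) $M_1\le M_2$, and a sample of size $n$ is drawn from each. Hu, Kochar, Mukerjee and Samaniego proposed estimators that obey this order. In their simulations both had smaller mean squared error (MSE) than the empirical estimators at every quantile examined. We show that, for $n\ge3$, no estimators obeying the order have this property for all ordered pairs, and we find how much must be lost.

At a fixed positive age, consider the larger of the two ratios of MSE to empirical MSE. Its smallest possible worst-case value is $n/e+O(1)$. If both MRLFs are increasing, the value is $(2+o(1))\log n$. We also find the sharp coefficient of $\log n$ when the first residual life has a coefficient of variation bounded below. If the order is assumed only on a bounded interval, the value is infinite. The finite bounds are attained by explicit modifications of the estimators of Hu et al., and these modifications are themselves MRLFs.

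*MSC:* primary 62G05; 62N02; 62C20

*Keywords:* Mean residual life; Order restricted inference; Minimax lower bound; Empirical likelihood

## 1. Introduction

For a lifetime $X$ with survival function (s.f.) $S$ and a finite mean, the mean residual life function (MRLF) is
$$M(x)=E[X-x\mid X>x],$$
with $M(x)=0$ when $S(x)=0$. Suppose that one population is known to have the shorter life expectancy at every age, so that $M_1\le M_2$. The empirical estimators $\hat M_1$ and $\hat M_2$ of Yang (1978) may cross, and one would like to replace them by estimators that do not.

Following Ebrahimi (1993), Hu et al. (2002) studied
$$M_1^*=\hat M_1\wedge\hat M,\qquad M_2^*=\hat M_2\vee\hat M, \tag{1.1}$$
where $\hat M$ is the empirical MRLF of the pooled sample. They proved consistency and derived the limit distributions. Their simulations suggested that both estimators reduce the mean squared error (MSE) at all quantiles, and they singled this out for further study. It raises the question of whether the order can always be imposed at no cost in MSE, by (1.1) or by some other rule.

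Parametric results encourage this hope. Lee (1981) showed that isotonic regression improves each of several simply ordered normal means with known variances, and Kelly (1989) strengthened this to stochastic domination. For other models with two ordered parameters, see Kushary and Cohen (1989) and Hamura and Kubokawa (2023). The best known negative result, due to Lee (1988), concerns one particular estimator and a tree order on many populations. We know of no earlier lower bound that covers all order restricted estimators of two MRLFs.

In this paper we derive such bounds for two uncensored samples of the same size $n$ from distributions with finite variances. Fix an age $x>0$. Let $\rho_n$ be the smallest factor such that some estimators obeying the order have both MSEs within that factor of the empirical MSEs, throughout a given class of pairs. Our results are as follows.

| Class of pairs | $\rho_n$ |
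|---|---|
| $M_1\le M_2$ | $n/e+O(1)$ |
| $M_1\le M_2$, both decreasing | of exact order $n$ |
| $M_1\le M_2$, both increasing | $(2+o(1))\log n$ |
| $M_1\le M_2$, $\operatorname{Var}(X\mid X>x)\ge vM_1^2(x)$ for a fixed $v>0$ | $(C(v)+o(1))\log n$ |
| $M_1\le M_2$ on a bounded interval $[0,t_0]$ containing $x$ | $\infty$ |

Here $X$ is the first lifetime. The constant $C(v)$ is given in (4.1), and it equals 2 exactly when $v\ge1$.

The worst-case factor of (1.1) is infinite in the first class and at least of order $n$ in the third. Taking the maximum of (1.1) and a suitable floor reduces these factors to the optimal ones.

Several of our tools are borrowed. The criterion is in the spirit of the risk inflation of Foster and George (1994). Hiding part of a mean in an unobserved tail goes back to Bahadur and Savage (1956), and the logarithmic lower bound uses a two-point constrained risk argument of the kind in Brown and Low (1996). One of our floors is the empirical likelihood (Owen, 1988) lower confidence bound for a nonnegative mean, in the dual form of Honda and Takemura (2015) and Van Parys et al. (2021). Van Parys and Zwart (2025) established an optimality property of that bound under a constraint on the probability of overestimation. We need its second moments on both sides of the mean, and we bound these directly.

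Section 2 defines the criterion and the estimators. Section 3 gives the bounds of order $n$, and Section 4 gives the logarithmic bounds and an example. Section 5 shows that the loss persists at a fixed upper quantile, and for a pair of distributions that does not change with $n$. Section 6 contains some concluding remarks.

## 2. The estimators

Let $X$ and $Y$ be strictly positive lifetimes with finite variances, s.f.s $S_1,S_2$ and MRLFs $M_1,M_2$. We observe independent samples $X_1,\dots,X_n$ and $Y_1,\dots,Y_n$, where $n\ge2$. The words increasing and decreasing are used in the weak sense.

### 2.1. The criterion

Fix $x>0$ and put $p_i=S_i(x)$. Let $U$ and $V$ have the distributions of $X-x$ given $X>x$ and of $Y-x$ given $Y>x$. Denote their means by $\mu_i=M_i(x)$ and their variances by $\sigma_i^2$.

Let $L_i$ be the number of survivors past $x$ in sample $i$. Then $\hat M_i(x)$ is the average of their residual lives, or 0 if $L_i=0$. Given $L_1=l$, the residual lives $U_1,\dots,U_l$ in the first sample are independent copies of $U$. We drop the argument $x$ from estimators when no confusion can arise.

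Put $h(p)=E[L^{-1};L>0]$ for $L\sim\mathrm{Bin}(n,p)$. The empirical MSE is
$$R_i=\sigma_i^2h(p_i)+\mu_i^2(1-p_i)^n. \tag{2.1}$$
For $l\ge1$ we have $0\le \frac1l-\frac1{l+1}\le\frac3{(l+1)(l+2)}$, and this gives $np\,h(p)\to1$ as $np\to\infty$.

Let $\mathcal P$ be the class of pairs with $M_1\le M_2$ on $[0,\infty)$ and $p_i,\sigma_i>0$. Its subclasses $\mathcal P_D$ and $\mathcal P_I$ consist of the pairs in which both MRLFs are decreasing, or both are increasing.

Real-valued statistics $T_1,T_2$ are called *ordered* if $T_1\le T_2$ for all samples. For a class $\mathcal Q$ define
$$r_i=\frac{E(T_i-\mu_i)^2}{R_i},\qquad \rho_n(\mathcal Q)=\inf_{T_1\le T_2}\ \sup_{\mathcal Q}\ \max(r_1,r_2). \tag{2.2}$$
Thus our lower bounds ask only that the estimators be ordered at the single age $x$.

### 2.2. Two floors

Write $l=L_1$. If $l\ge2$, let $A_0$ be the average of $U_1,\dots,U_l$ after a largest one has been deleted. If $l\le1$, let $A_0=\hat M_1$. Define
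$$A=\Big(1-\frac1n\Big)A_0+\frac1n\hat M_1,\qquad 
B=\sup_{c>0}\bigg\{\Big[\frac1{n+1}\prod_{j=1}^l(c+U_j)\Big]^{1/l}-c\bigg\}, \tag{2.3}$$
with $B=0$ if $l=0$. Both statistics lie in $[0,\hat M_1]$; for $B$ this follows from the inequality between geometric and arithmetic means. Our estimators are
$$\bar M_i=M_i^*\vee A,\qquad \tilde M_i=M_i^*\vee B,\qquad i=1,2. \tag{2.4}$$
Substituting $\beta=1/(c+m)$ shows that, for $m>0$,
$$B>m\iff \Pi(\beta):=\prod_{j=1}^l\{1+\beta(U_j-m)\}>n+1\ \text{ for some }\beta\in(0,1/m). \tag{2.5}$$

As functions of the age, the estimators (2.4) are MRLFs. By Hall and Wellner (1981), a function $M$ is an MRLF if it is right continuous, $M(t)+t$ is increasing, and, for some $0<t_1<\infty$, it vanishes on $[t_1,\infty)$ and is bounded away from 0 on compact subsets of $[0,t_1)$. These properties hold for empirical MRLFs and are preserved by maxima and minima. They are immediate for $A$.

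For $B$, let $z>x$. By (2.5), $x+B(x)>z$ if and only if $\prod_{X_j>x}\{1+\beta(X_j-z)\}>n+1$ for some $0<\beta<1/(z-x)$. Raising $x$ towards $z$ widens the range of $\beta$ and removes only factors in $(0,1)$. Hence $x+B(x)$ is increasing. On each half-open interval between successive observations it is the supremum over $y=x-c<x$ of a fixed continuous function of $y$, so it is right continuous. Finally, for $x<\max_jX_j$, the choice $c=(\max_jX_j-x)/(2n+2)$ gives $B(x)\ge(2^{1/n}-1)c$.

### 2.3. A bound for general floors

The order at ages other than $x$ enters through the following known fact (Shaked and Shanthikumar, 2007, Section 4.A). For a pair in $\mathcal P$ and an increasing convex $\varphi\ge0$,
$$E\varphi(U)\le E\varphi(V),\qquad E\varphi(X)\le E\varphi(Y). \tag{2.6}$$
Indeed, $E(U-t)_+=\mu_1\exp\{-\int_x^{x+t}du/M_1(u)\}$ when $t\ge0$ and $S_1(x+t)>0$. Thus $E(U-t)_+\le E(V-t)_+$ for all $t$, which gives the first inequality. The second is the same argument at age 0.

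**Lemma 2.1.** *Let $F$ be a statistic with $0\le F\le\hat M_1$, and let $T_i=M_i^*\vee F$. Then $T_1\le T_2$ and $F\le T_1\le\hat M_1$. At any pair in $\mathcal P$,*
$$E(\hat M_1-\mu_2)_+^2\le\min\{h(p_1),np_2\}\,\sigma_2^2. \tag{2.7}$$
*If also $E(F-\mu_2)_+^2\le K\sigma_2^2/n$, then $r_2\le3+\max(K,2)$.*

**Proof.** The first assertions follow from (1.1).

Condition on $L_1=l\ge1$ and replace the $U_j$ by copies of $V$, one at a time. By (2.6), the conditional mean of $(\hat M_1-\mu_2)_+^2$ is at most $\sigma_2^2/l$. Also $(\hat M_1-\mu_2)_+^2\le\sum_{j=1}^n(X_j-x-\mu_2)_+^2$, and by (2.6) this sum has mean at most $np_2\sigma_2^2$. This proves (2.7).

Since $T_2=\hat M_2\vee\hat M\vee F$,
$$(T_2-\mu_2)^2\le(\hat M_2-\mu_2)^2+(\hat M-\mu_2)_+^2+(F-\mu_2)_+^2.$$
The first term has mean $R_2$.

Given $L_1=l_1$ and $L_2=l_2\ge1$, the same replacement bounds the mean of the second term by $\sigma_2^2/(l_1+l_2)\le\sigma_2^2/l_2$. On $\{L_2=0\}$ we have $\hat M=\hat M_1$, so this event contributes at most
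$$(1-p_2)^nnp_2\sigma_2^2\le P(L_2=1)\sigma_2^2\le R_2.$$
The second term therefore has mean at most $2R_2$.

For the third term, suppose first that $n(n-1)p_2\ge1-p_2$. Then $(n-1)P(L_2=1)\ge P(L_2=0)$, so
$$h(p_2)\ge P(L_2=1)+P(L_2\ge2)/n\ge1/n,$$
and the mean is at most $KR_2$. Otherwise $(n-1)p_2<1/2$, so $h(p_2)\ge P(L_2=1)\ge np_2/2$. Then (2.7) and $F\le\hat M_1$ bound the mean by $2R_2$. □

## 3. Arbitrary ordered pairs

Put
$$\kappa_n=n(1-1/n)^{n-1}.$$
Then $\kappa_2=1$, $\kappa_n>1$ for $n\ge3$, and $\kappa_n=n/e+O(1)$.

**Theorem 3.1.** *Let $n\ge2$ and $x>0$.*

(i) *We have $\kappa_n\le\rho_n(\mathcal P)\le\kappa_n+4$. The estimators $\bar M_1,\bar M_2$ satisfy $r_1\le4$ and $r_2\le\kappa_n+4$ throughout $\mathcal P$.*

(ii) *We have $2\kappa_n/e\le\rho_n(\mathcal P_D)\le\kappa_n+4$.*

(iii) *If the definition of $\mathcal P$ is changed to require $M_1\le M_2$ only on $[0,t_0]$, where $x\le t_0<\infty$, then $\rho_n=\infty$.*

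### 3.1. The lower bounds

A bounded value of $r_1$ leaves no freedom when the first sample has a single survivor.

**Lemma 3.1.** *If $\sup_{\mathcal P_D}r_1<\infty$, then $T_1=\hat M_1$ Lebesgue almost everywhere on $\{L_1=1\}\subset(0,\infty)^{2n}$.*

**Proof.** Let $K$ be the supremum and fix $H>0$. Let $Y$ be exponential with mean $x+H+1$. For $0\le a\le H$, $0<\eta<1$ and $w=\eta^{n/2}$, let $X$ have density $\eta/x$ on $(0,x)$ and $(1-\eta)/w$ on $(x+a,x+a+w)$.

Then $M_1\le x+H+1=M_2$. On $(0,x)$ the hazard rate of $X$ is at most $\eta/\{x(1-\eta)\}$, and $M_1'$ equals the hazard rate times $M_1$, minus 1. Beyond $x$, $M_1$ is clearly decreasing. The pair therefore lies in $\mathcal P_D$ for all small $\eta$, uniformly in $a$.

Let $g(u)=E[(T_1-u)^2\mid L_1=1,\ U_1=u]$. Under this conditioning, the index of the survivor is uniform and the other $X_j$ are uniform on $(0,x)$. Thus $g$ can be defined for all $u>0$ without reference to $a$ or $\eta$. By (2.1),
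$$n\eta^{n-1}(1-\eta)\,\frac1w\int_a^{a+w}g\ \le\ E(T_1-\hat M_1)^2\ \le\ 2(K+1)R_1\ \le\ 2(K+1)\{1+(H+1)^2\}\eta^n.$$
So the average of $g$ over $(a,a+w)$ is $O(\eta)$, uniformly in $a$. Covering $[0,H]$ by adjacent intervals of length $w$ and letting $\eta\to0$ gives $\int_0^Hg=0$. The density of $Y$ is positive and $H$ is arbitrary, so the lemma follows. □

**Proof of the lower bounds in Theorem 3.1.** Each of the three classes contains $\mathcal P_D$, so we may assume the conclusion of Lemma 3.1. Since $T_2\ge T_1$, every pair with densities then satisfies
$$E(T_2-\mu_2)^2\ge P(L_1=1)\,E(U-\mu_2)_+^2. \tag{3.1}$$

Let $W>0$ have a density and a finite variance. Take $Y=x+W$, and take any $X$ with a density for which $p_1=1/n$ and $U$ is distributed as $W$. The MRLFs agree on $[x,\infty)$. For $t<x$,
$$E[X\mid X>t]\le x+EW=E[Y\mid Y>t]. \tag{3.2}$$
So the pair is in $\mathcal P$. Here $R_2=\operatorname{Var}(W)/n$ and $P(L_1=1)=\kappa_n/n$, and (3.1) becomes
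$$r_2\ge\kappa_n\,\frac{E(W-EW)_+^2}{\operatorname{Var}W}.$$

For (i), let $W$ be gamma with shape $\alpha$. The fraction is at least $1-(EW)^2/\operatorname{Var}W=1-\alpha$. Let $\alpha\to0$.

For (ii), let both $X$ and $W$ be exponential with mean $x/\log n$. The pair is then in $\mathcal P_D$, and the fraction equals $2/e$.

For (iii), let $X$ be standard exponential and let $Y$ be uniform on $(t_0+1,t_0+1+w)$. The order holds on $[0,t_0]$. As $w\to0$ we have $R_2\to0$, while the right side of (3.1) has a positive limit. □

**Remark.** We have $M_1^*<\hat M_1$ on a subset of $\{L_1=1\}$ of positive measure. By Lemma 3.1, the estimator $M_1^*$ has $\sup_{\mathcal P_D}r_1=\infty$ for every $n\ge2$.

### 3.2. The upper bound

**Proof of the upper bounds in Theorem 3.1.** Condition on $L_1=l\ge2$, and write $\bar U=\hat M_1$. Then $\bar U-A_0=(\max_jU_j-\bar U)/(l-1)$. Samuelson's (1968) inequality states that
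$$(\max_jU_j-\bar U)^2\le\frac{l-1}l\sum_j(U_j-\bar U)^2.$$
Hence $(\bar U-A_0)^2$ has conditional mean at most $\sigma_1^2/l$. Since $A_0\le\bar M_1\le\hat M_1$, with equality when $L_1\le1$, we obtain $E(\bar M_1-\hat M_1)^2\le R_1$. Thus $r_1\le4$.

For $r_2$ it is enough to prove that
$$E(A_0-\mu_2)_+^2\le\kappa_n\sigma_2^2/n. \tag{3.3}$$
Indeed, convexity and (2.7) then give $E(A-\mu_2)_+^2\le(\kappa_n+1)\sigma_2^2/n$, and Lemma 2.1 applies with $K=\kappa_n+1\ge2$.

Write $E(V-\mu_2)_+^2=a\sigma_2^2$, $m=E(V-\mu_2)_+=E(\mu_2-V)_+$, and $w=P(V>\mu_2)$. The Cauchy–Schwarz inequality gives $m^2\le wa\sigma_2^2$ and $m^2\le(1-w)(1-a)\sigma_2^2$. Adding these with weights $1-a$ and $a$ yields $m^2\le a(1-a)\sigma_2^2$.

Given $L_1=1$, the mean of $(A_0-\mu_2)_+^2$ is at most $a\sigma_2^2$, by (2.6). Given $L_1=l\ge2$, put $\xi_j=(U_j-\mu_2)_+$, $\Sigma=\sum_j\xi_j$ and $\xi^*=\max_j\xi_j$. Then
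$$(l-1)^2(A_0-\mu_2)_+^2\le(\Sigma-\xi^*)^2\le\frac{l-1}l\,\Sigma(\Sigma-\xi^*)\le\frac{l-1}l\sum_{j\ne k}\xi_j\xi_k.$$
So the conditional mean of $(A_0-\mu_2)_+^2$ is at most $(E\xi_1)^2\le m^2$.

Put $Q_k=P(L_1\ge k)$ and $J=Q_1-Q_2=P(L_1=1)$, regarded as functions of $p=p_1$. We have shown that
$$\sigma_2^{-2}E(A_0-\mu_2)_+^2\le aJ+a(1-a)Q_2=aQ_1-a^2Q_2. \tag{3.4}$$
The maximum of $J$ over $p$ is $\kappa_n/n$. If $Q_2\le J$, then (3.4) is at most $a(2-a)J\le\kappa_n/n$.

If $Q_2>J$, we bound (3.4) by $Q_1^2/(4Q_2)$. This function decreases in $p$. To see this, note that $Q_1'=n(1-p)^{n-1}$ and $Q_2'=n(n-1)p(1-p)^{n-2}$, so the claim amounts to $2(1-p)Q_2\le(n-1)pQ_1$. That inequality follows on summing, over $l\ge1$,
$$2(1-p)P(L_1=l+1)=\frac{2(n-l)}{l+1}\,pP(L_1=l)\le(n-1)pP(L_1=l).$$
Since $Q_2<J$ for small $p$, there is a $p^*\in(0,p_1)$ at which $Q_2=J$. At $p^*$ we have $Q_1^2/(4Q_2)=J\le\kappa_n/n$. This proves (3.3). □

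## 4. Residual lives with a coefficient of variation bounded below

Lemma 3.1 uses residual lives that are nearly constant. We now exclude them. For $v>0$, let $\mathcal P(v)$ consist of the pairs in $\mathcal P$ with $\sigma_1^2\ge v\mu_1^2$. If $M_1$ is increasing, then
$$EU^2=2\int_0^\infty M_1(x+t)P(U>t)\,dt\ge2\mu_1^2.$$
Hence $\mathcal P_I\subset\mathcal P(1)$.

For $0<\theta<\pi<1$ let
$$\mathrm{kl}(\pi,\theta)=\pi\log\frac\pi\theta+(1-\pi)\log\frac{1-\pi}{1-\theta}=\int_\theta^\pi\frac{\pi-t}{t(1-t)}\,dt,$$
and define
$$C(v)=\sup_{0<\theta<\pi\le1/(1+v)}\ \frac{(\pi-\theta)^2}{\pi(1-\pi)\,\mathrm{kl}(\pi,\theta)}. \tag{4.1}$$
The ratio tends to 2 as $\theta\uparrow\pi$. By the integral formula, it is at most 2 when $\pi\le1/2$, it exceeds 2 when $\theta=1/2<\pi$, and it never exceeds $1/\{2\pi(1-\pi)\}$. Thus $C(v)=2$ for $v\ge1$, and $2<C(v)\le(1+v)^2/(2v)$ for $v<1$.

**Theorem 4.1.** *Fix $x>0$ and $v>0$. As $n\to\infty$,*
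$$\frac{\rho_n(\mathcal P(v))}{\log n}\to C(v),\qquad\frac{\rho_n(\mathcal P_I)}{\log n}\to2.$$
*The estimators $\tilde M_1,\tilde M_2$, which do not depend on $v$, attain these limits. With $\Lambda=\log(n+1)$, they satisfy, throughout $\mathcal P(v)$ and for all $n\ge2$,*
$$r_1\le1+\Big[\sqrt{C(v)\Lambda}+2(\Lambda/v)^{1/4}+1\Big]^2,\qquad r_2\le5. \tag{4.2}$$

### 4.1. The upper bound

In the next two lemmas, probabilities and expectations are conditional on $L_1=l\ge1$.

**Lemma 4.1.** *At every pair in $\mathcal P$, $E(B-\mu_2)_+^2\le\sigma_2^2/n$.*

**Proof.** Let $m>\mu_1$. The factors of $\Pi$ in (2.5) are nonnegative on $[0,1/m]$, and $\Pi(0)=1$. Dropping the negative terms from $\Pi'$ gives
$$\sup_{0<\beta<1/m}\Pi(\beta)-1\le\int_0^{1/m}\sum_j(U_j-m)_+\prod_{k\ne j}\{1+\beta(U_k-m)\}\,d\beta.$$
By independence, the right side has mean
$$E(U-m)_+\int_0^{1/m}l\{1-\beta(m-\mu_1)\}^{l-1}d\beta\le\frac{E(U-m)_+}{m-\mu_1}.$$
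Markov's inequality and (2.5) give $P(B>m)\le E(U-m)_+/\{n(m-\mu_1)\}$. Take $m=\mu_2+t$, so that $m-\mu_1\ge t$. Then
$$E(B-\mu_2)_+^2=\int_0^\infty2tP(B>\mu_2+t)\,dt\le\frac2n\int_0^\infty E(U-\mu_2-t)_+\,dt=\frac1nE(U-\mu_2)_+^2.$$
Now apply (2.6). □

**Lemma 4.2.** *At every pair in $\mathcal P(v)$,*
$$\{E(\mu_1-B)_+^2\}^{1/2}\le\frac{\sigma_1}{\sqrt l}\Big[\sqrt{C(v)\Lambda}+2(\Lambda/v)^{1/4}+1\Big].$$

**Proof.** Write $\mu=\mu_1$, $\sigma=\sigma_1$, $C=C(v)$, $d=\Lambda/l$ and $G(c)=\exp E\log(c+U)$. Put $b=EU^2/\mu$ and $\pi=\mu^2/EU^2$. Then $\pi\le1/(1+v)$, $\mu=\pi b$ and $\sigma^2=\pi(1-\pi)b^2$.

We first compare $U$ with the distribution on $\{0,b\}$ having the same first two moments, as in Bennett (1962). The function $\log(c+u)$ has a positive third derivative. On $[0,\infty)$ it therefore lies above the quadratic that agrees with it at 0 and is tangent to it at $b$. Taking expectations,
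$$\log G(c)\ge(1-\pi)\log c+\pi\log(c+b). \tag{4.3}$$
Choose $\theta\in(0,\pi)$ with $\mathrm{kl}(\pi,\theta)=d$, and put $c_0=b\theta(1-\pi)/(\pi-\theta)$. Then
$$\frac{c_0+b}{c_0+\theta b}=\frac\pi\theta,\qquad\frac{c_0}{c_0+\theta b}=\frac{1-\pi}{1-\theta}.$$
So (4.3) gives $G(c_0)\ge e^d(c_0+\theta b)$. By (4.1),
$$e^{-d}G(c_0)-c_0\ge\mu-b(\pi-\theta)\ge\mu-\sigma\sqrt{Cd}.$$

Next let $c=c_0+\varepsilon\sigma$, where $\varepsilon>0$. Jensen's inequality gives $G'(t)=G(t)E(t+U)^{-1}\ge1$ for $t>0$. Since $1-e^{-d}\le\sqrt d$,
$$e^{-d}G(c)-c\ge\mu-(\sqrt C+\varepsilon)\sigma\sqrt d. \tag{4.4}$$

Let $Z=l^{-1}\sum_j\log(c+U_j)-\log G(c)$. By (2.3) and $e^Z\ge1-|Z|$,
$$B\ge e^{-d}G(c)e^Z-c\ge e^{-d}G(c)-c-G(c)|Z|.$$
The function $\log(c+u)$ has Lipschitz constant $1/c$, so $EZ^2\le\sigma^2/(lc^2)$. Also $G(c)/c\le1+\mu/c\le1+1/(\varepsilon\sqrt v)$. Together with (4.4), this gives
$$\{E(\mu-B)_+^2\}^{1/2}\le\frac\sigma{\sqrt l}\Big[(\sqrt C+\varepsilon)\sqrt\Lambda+1+\frac1{\varepsilon\sqrt v}\Big].$$
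Take $\varepsilon=(v\Lambda)^{-1/4}$. □

**Proof of (4.2).** Lemmas 2.1 and 4.1 give $r_2\le5$. If $L_1=0$, then $\tilde M_1=\hat M_1$. Otherwise $B\le\tilde M_1\le\hat M_1$ gives
$$(\tilde M_1-\mu_1)^2\le(\hat M_1-\mu_1)^2+(\mu_1-B)_+^2.$$
Apply Lemma 4.2, average over $L_1$, and use (2.1). □

### 4.2. The lower bound

**Proof of the lower bounds in Theorem 4.1.** We use positive variables $W_0,W_1$ and a lifetime $Y^0$, none of which depends on $n$.

(a) For $\mathcal P_I$, let $W_1$ be exponential with mean 1. Let $W_0$ and $Y^0$ be exponential with mean $\theta<1$.

(b) For $\mathcal P(v)$, take $0<\theta<\pi<1/(1+v)$. Let $W_0$ and $W_1$ be Bernoulli variables with means $\theta$ and $\pi$, each plus an independent uniform variable on $(0,w)$. Here $w<1$ is small enough that both squared coefficients of variation exceed $v$. Let $Y^0=x+W_0$.

Denote the densities of $W_0,W_1$ by $f_0,f_1$ and their means by $m_0<m_1$. Put $\tau^2=\operatorname{Var}W_1$ and $D=\int f_1\log(f_1/f_0)$. For a small $\varepsilon>0$ let
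$$\lambda=(1-\varepsilon)D^{-1}\log n.$$

We define two pairs, indexed by $j=0,1$. In pair $j$, the variable $X$ has the constant hazard rate $x^{-1}\log(n/\lambda)$ on $[0,x]$, so that $p_1=\lambda/n$, and its residual life at $x$ is $W_j$. In pair 0, $Y=Y^0$. In pair 1, $Y$ is distributed as $Y^0$ with probability $1-n^{-2}$, and is otherwise exponential with mean $n^3$.

For large $n$ both pairs are ordered. For pair 0 in case (a), the hazard rate of $X$ is at least $1/\theta$ everywhere. For pair 0 in case (b), argue as in (3.2). In pair 1 we have $M_1\le x+2$. We also have $\int_t^\infty S_2\ge ne^{-t/n^3}$ and $S_2(t)\le2e^{-t/n^3}$, so $M_2\ge n/2$.

In case (a), all four distributions have decreasing hazard rates, and hence increasing MRLFs. In both cases, then, the two pairs lie in the required class.

Let $K>\liminf\rho_n/\log n$. Along a subsequence there are ordered estimators with $r_1,r_2\le K\log n$ at both pairs. Let $P_j$ be the law of the data under pair $j$, and let $\mathcal E=\{T_1>m_0+\varepsilon\}$. Under pair 0, $\mu_2=m_0$ and $R_2=O(1/n)$. Since $T_2\ge T_1$, Chebyshev's inequality gives
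$$P_0(\mathcal E)=O(n^{-1}\log n).$$

Let $P_*$ be the law under which the first sample comes from pair 1 and the second from pair 0. Its total variation distance from $P_1$ is at most $1/n$. Moreover,
$$\log\frac{dP_*}{dP_0}=\sum_{k=1}^{L_1}\log\frac{f_1(U_k)}{f_0(U_k)}.$$
By the law of large numbers, this sum is $(1+o_P(1))\lambda D$ under $P_*$. Therefore
$$P_1(\mathcal E)\le n^{1-\varepsilon/2}P_0(\mathcal E)+o(1)\to0.$$

Under pair 1 it follows that $E(T_1-\mu_1)^2\ge(m_1-m_0-\varepsilon)^2(1-o(1))$, while $R_1\sim\tau^2/\lambda$ by (2.1). Comparing with $r_1\le K\log n$ and then letting $\varepsilon\to0$, we obtain
$$K\ge\frac{(m_1-m_0)^2}{\tau^2D}.$$

In case (a) the right side is $(1-\theta)^2/(\theta^{-1}-1+\log\theta)$, which tends to 2 as $\theta\uparrow1$. In case (b), $D=\mathrm{kl}(\pi,\theta)$, and the right side tends to the ratio in (4.1) as $w\to0$. Taking the supremum over $\theta$ and $\pi$ gives $K\ge C(v)$. □

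### 4.3. Asymptotic distributions

The floor $B$ leaves the pointwise limit theory of Hu et al. (2002) unchanged, including the case $M_1=M_2$.

**Theorem 4.2.** *For a fixed age $x$ and a fixed pair in $\mathcal P$,*
$$P[\tilde M_1(x)=M_1^*(x),\ \tilde M_2(x)=M_2^*(x)]\to1.$$

**Proof.** Fix $H>0$ and let $m=\mu_1-H/\sqrt n$. For $y>-1$ we have $\log(1+y)\le y-\frac12(-y)_+^2$. Maximizing the resulting quadratic in $\beta$ gives, with probability tending to 1,
$$\sup_{0<\beta<1/m}\log\Pi(\beta)\le\frac{\{\sum_j(U_j-m)\}^2}{2\sum_j(m-U_j)_+^2}.$$
The right side is $O_P(1)$, by the central limit theorem and the law of large numbers. By (2.5), $P(B>m)\to0$ for every $H$. On the other hand,
$$M_2^*\ge M_1^*\ge\hat M_1\wedge\hat M_2\ge\mu_1-O_P(n^{-1/2}).$$
Hence $P(B\le M_1^*)\to1$. □

### 4.4. An example

Let $X$ be standard exponential. Let $Y$ be exponential with mean $1/2$ with probability $1-n^{-2}$, and exponential with mean $n^3$ otherwise. As in Section 4.2, this pair is in $\mathcal P_I$ for large $n$.

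The long-lived component is unobserved with probability tending to 1, so $M_1^*(x)\to1-1/\{2(1+e^x)\}$ in probability. Since $R_1\sim e^x/n$, the estimator $M_1^*$ has
$$r_1\ge(1+o(1))\,\frac{n}{4e^x(1+e^x)^2}.$$
Thus, on $\mathcal P_I$, the floor $B$ reduces the worst-case ratio of (1.1) from at least order $n$ to $(2+o(1))\log n$. By Theorem 4.1, no ordered estimators improve the constant 2.

## 5. Fixed quantiles and fixed distributions

In the lower bounds above, $S_1(x)$ tends to 0 and the distributions change with $n$. We now remove each of these features in turn.

Fix $p_2\in(0,1]$. Let $p_1=p_1(n)$ satisfy $\lambda:=np_1\ge2\log n$, let $s=s(n)>0$, and put $\delta=n^{-3}$. Let $W$ equal 1 with probability $1/\lambda$ and 2 otherwise. Consider two pairs that agree on $(0,x]$, have $S_i(x)=p_i$, and have the following residual lives.

*Pair 0.* Both $U$ and $V$ are distributed as $sW$.

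*Pair 1.* $U$ equals $3s/\delta$ with probability $\delta^4$ and $2s$ otherwise. $V$ equals $3s/\delta$ with probability $\delta$ and is otherwise distributed as $sW$.

In pair 1 we have $2s\le EU\le3s\le EV$, and $U$ and $V$ have the same conditional distribution beyond $2s$. So both pairs satisfy $M_1\le M_2$ on $[x,\infty)$.

**Lemma 5.1.** *For any sequence of ordered estimators, the larger of $r_1$ at pair 1 and $r_2$ at pair 0 is at least $(e^{-1}-o(1))\,p_2/p_1$.*

**Proof.** Since $p_2/p_1\le n$, we may assume that $r_1\le n$ at pair 1. At that pair $R_1\le9s^2(\delta^2+e^{-\lambda})$. Let $P_j$ be the law of the data under pair $j$, and let $\mathcal E=\{T_1\ge s(2-\lambda^{-2})\}$. By Chebyshev's inequality,
$$P_1(\mathcal E^c)\le9n\lambda^4(n^{-6}+e^{-\lambda})\to0.$$

Let $P_*$ be the law of the data when $U=2s$ and $V$ is distributed as $sW$. It is within $2n\delta$ of $P_1$ in total variation. On the event that every $U_j$ equals $2s$, the law $P_0$ has density $(1-1/\lambda)^{L_1}$ with respect to $P_*$. Hence
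$$P_0(\mathcal E)\ge E_*(1-1/\lambda)^{L_1}-P_*(\mathcal E^c)=(1-1/n)^n-o(1).$$

At pair 0 we have $T_2-\mu_2\ge s(\lambda^{-1}-\lambda^{-2})$ on $\mathcal E$, and $R_2\sim s^2/(\lambda np_2)$ by (2.1). Thus $r_2\ge(e^{-1}-o(1))np_2/\lambda$. □

**Theorem 5.1.** *Fix $0<q<1$, and let $\mathcal P^q$ consist of the pairs in $\mathcal P$ with $S_1(x)=1-q$. Then*
$$\frac1{e(1-q)}\le\liminf_{n\to\infty}\rho_n(\mathcal P^q)\le\limsup_{n\to\infty}\rho_n(\mathcal P^q)\le4+\frac1{1-q}.$$

**Proof.** Apply Lemma 5.1 with $p_1=1-q$ and $p_2=1$, placing the remaining mass of $X$ at $x$. Both pairs are ordered, since $E[X\mid X>t]\le x+EU\le x+EV=E[Y\mid Y>t]$ for $t<x$.

For the upper bound, take $F=\hat M_1$ in Lemma 2.1. Then $r_1=1$, and by (2.7) we may take $K=nh(1-q)\to1/(1-q)$. □

The lower bound is about 1.84 at $q=0.8$ and 3.68 at $q=0.9$, two of the quantiles tabulated by Hu et al. (2002).

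**Theorem 5.2.** *For each $n$, let estimators be given that are ordered at every age, and let $0<a_n=o(n/\log n)$. There is a single pair of discrete distributions on $[1,3]$ with $M_1\le M_2$ such that, for infinitely many $n$, $\max(r_1,r_2)>a_n$ at some age.*

**Proof.** We construct ordered pairs $(X^{(k)},Y^{(k)})$ with finite supports and a common largest atom $b_k$, starting from $X^{(0)}=Y^{(0)}=1$.

At stage $k$, choose $0<\eta_k\le2^{-k}$ smaller than both masses at $b_k$. A further condition on $\eta_k$ is given below. Use the two constructions preceding Lemma 5.1 with
$$x=b_k,\qquad p_2=\eta_k,\qquad p_1=\frac{2\log n}n,\qquad s=\frac{2^{-k}\delta}3,$$
taking the masses $p_1$ and $p_2$ from the atoms at $b_k$. Each new pair has a common largest atom in $(b_k,b_k+2^{-k}]$.

At an age $t<b_k$, the two MRLFs increase by $p_1EU/S_1(t)$ and $p_2EV/S_2(t)$. The first increment is at most the second once $p_1\le p_2P(X^{(k)}=b_k)$. Both new pairs are therefore ordered for large $n$. By Lemma 5.1, we can choose $n=n_k\ge k$ so large that one of them has $\max(r_1,r_2)>a_{n_k}$ at age $b_k$. Call that pair $(X^{(k+1)},Y^{(k+1)})$.

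Now hold $n_k$ and $b_k$ fixed, and consider distributions on $[1,3]$ near this pair in total variation. The $\mu_i$ and $R_i$ are continuous, and $R_i>0$. Truncating the loss shows that $E(T_i-\mu_i)^2$ is lower semicontinuous. So we may require $\eta_{k+1}$ to be small enough that the strict inequality persists whenever each distribution moves by at most $\eta_{k+1}$.

Stage $k+1$ and all later stages together displace a mass of at most $\eta_{k+1}$. The pairs therefore converge in total variation to a pair that retains all the strict inequalities. Its MRLFs are the pointwise limits of ordered MRLFs below $\lim b_k$, and both vanish from there on. □

## 6. Concluding remarks

The gain in MSE observed by Hu et al. (2002) cannot be extended to all ordered pairs, by their estimators or by any others that obey the order. For equal sample sizes, the unavoidable worst-case factor at a positive age is $n/e+O(1)$ in general and $(2+o(1))\log n$ for increasing MRLFs.

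The reason is that two MRLFs can agree at an age where the numbers at risk are very different. An order violation there may come from noise in the small risk set, or from an unobserved tail in the large one. An ordered estimator must guard against both.

Our least favourable pairs do not have $M_1\equiv M_2$, so the results do not conflict with the reported simulations. The logarithmic lower bound also relies on there being no uniform bound on the variance of $Y$. For decreasing MRLFs we have determined the order of $\rho_n$, but have located its coefficient only between $2/e^2$ and $1/e$. Unequal sample sizes and censored data are not treated here.
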